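# Dynamic Independent Component Extraction in Large Arrays: A Sharp Motion Threshold for Polynomial-Time Extraction from Gaussian Background

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much data a polynomial-time algorithm needs to extract a moving source in the CvxCSV model, where the mixing vector blends two positions and the separating vector is constant. The blending weights are known and non-degenerate, the source is i.i.d. with bounded fourth moment, and the background is i.i.d. circular Gaussian. There are $d$ sensors and $N$ samples with $d\ll N\ll d^2$, a range in which static extraction is believed to be intractable in general. Let $\epsilon$ be the bounded displacement of the source relative to the background, and let $N\epsilon^2/d\to\tau$. For $\tau>1$, a closed-form estimator has limiting interference-to-signal ratio (ISR) $1/(\tau-1)$. A blind refinement reaches the value of the Cramér–Rao-induced bound for every fixed non-Gaussian density with finite Fisher information. Conversely, for a Gaussian source, no estimator has limiting $1/\mathrm{ISR}$ above $(\tau-1)_+$. Under the Learning With Errors assumption, the same limit binds all polynomial-time algorithms on an explicit sequence of non-Gaussian sources, although exhaustive search extracts them once $N\gg d\log d$.

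## 1. Introduction

Blind Source Extraction recovers one source of interest (SOI) from a mixture, usually through its independence from the remaining signals [1]. The Constant Separating Vector (CSV) model extends this approach to moving sources [2, 3]. Čmejla, Koldovský, Kautský and Adali [4] reduced it to the CvxCSV model, whose mixing vector travels along a segment. For an i.i.d. SOI in stationary Gaussian background, their Cramér–Rao-induced bound (CRIB) on the ISR equals

$$\mathrm{CRIB}=\frac{d-1}{N(\bar\kappa-1)},\tag{1}$$

where $\bar\kappa$ is the normalized Fisher information of the SOI. They left open the design of algorithms that reach the bound, and named short recordings as the intended application.

Short recordings raise a difficulty that (1) does not show. Static Independent Component Analysis (ICA) is statistically possible when $N\gg d$, but low-degree polynomial algorithms require about $d^2$ samples [5]. For certain source laws, lattice assumptions rule out polynomial-time extraction altogether [6, 7].

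This paper shows that a small movement of the SOI removes the difficulty, and finds how small it may be. Let $\epsilon$ be the root-mean-square displacement of the mixing vector after whitening the background, and let $N\epsilon^2/d\to\tau$. Under the assumptions of Section 2, which include i.i.d. signals, Gaussian background and $d\ll N\ll d^2$, we prove the following.

- For $\tau>1$, a closed-form estimator has $\mathrm{ISR}\to1/(\tau-1)$ (Theorem 1).
- For $\tau>1$ and any fixed density with $1<\bar\kappa<\infty$, a polynomial-time algorithm has $\mathrm{ISR}/\mathrm{CRIB}\to1$. It needs neither an initial guess nor the density (Theorem 2).
- Both the threshold and the value $1/(\tau-1)$ are optimal for a Gaussian SOI (Theorem 3). Under Learning With Errors (LWE), they remain optimal among polynomial-time algorithms for an explicit, $d$-dependent, non-Gaussian SOI (Theorem 4).

For fixed source laws with symmetry and moment conditions, Theorem 5 adds a low-degree testing bound for every $\tau<1$.

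Second-order information is already known to help in static models. Bi et al. [8] obtain linear sample complexity in ICA when source variances differ between environments. Bardone and Goldt [9] show that a correlated covariance spike lets gradient descent weakly recover a non-Gaussian direction from nearly linearly many samples. In our setting all signals are stationary, and the extra information comes from the movement alone.

Time-weighted covariances were applied to varying mixtures by Yeredor [10], and separation by generalized eigenvectors is classical [11]. Our transition is of the spiked-matrix type [12, 13], whose statistical limits are known for Wigner noise [14]. The reduction combines periodically modulated Gaussian laws, as in [6, 7], with the lossy-matrix technique of [15]. The hardness results in [6, 7] concern static data, that is, $\tau=0$. Theorem 4 gives the exact polynomial-time accuracy for every finite $\tau$.

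## 2. Model

### 2.1 Mixture and displacement

The observations are

$$x_n=a_ns_n+y_n\in\mathbb C^d,\qquad a_n=\lambda_na_{\rm I}+(1-\lambda_n)a_{\rm F},\qquad n=1,\dots,N,$$

with known weights $\lambda_n\in[0,1]$. As in [4], a vector $w$ satisfies $w^Ha_{\rm I}=w^Ha_{\rm F}=1$, and the covariance $C_y$ of $y_n$ has kernel $\mathrm{span}(w)$. Hence $w^Hx_n=s_n$.

Write $\langle\cdot\rangle_S$ for the average over $n\in S$, omitting $S$ when all samples are used. Let $\ell_n$ be the weights standardized so that $\langle\ell\rangle=0$ and $\langle\ell^2\rangle=1$. Then $a_n=a+\ell_nv$ with $w^Hv=0$. The *displacement* $\epsilon\ge0$ is defined by $\epsilon^2=v^HC_y^+v$, where $C_y^+$ is the pseudoinverse.

### 2.2 Statistical model

The following assumptions hold throughout.

- **(A1)** The $s_n$ are i.i.d. with zero mean, unit variance and fourth moment bounded uniformly in $d$. The $y_n$ are i.i.d. $\mathcal{CN}(0,C_y)$ and independent of the SOI.
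- **(A2)** We have $|\ell_n|\le L$ for a constant $L$, and $\langle\ell^4\rangle-\langle\ell^3\rangle^2-1$ is bounded away from zero.
- **(A3)** As $d\to\infty$, we have $N/d\to\infty$, $N/d^2\to0$, $\epsilon=O(1)$, and $\tau_d:=N\epsilon^2/d\to\tau\in[0,\infty]$.

The quantity in (A2) is the mean squared residual of $\ell^2$ regressed on $(1,\ell)$. Linear blending over any number $T\ge3$ of equal blocks satisfies (A2), including $T=N$.

Limits of random quantities are in probability. We put

$$\delta=\sqrt{d/N},\qquad \rho=(1-1/\tau)_+ .$$

By (A3), $\delta\to0$ and $N^{-1/2}=o(\delta^2)$.

### 2.3 Canonical coordinates and ISR

Factor $C_y=A_2A_2^H$ with $A_2\in\mathbb C^{d\times(d-1)}$, so that $v$ is $\epsilon$ times the first column of $A_2$. With the invertible matrix $A=[a\ A_2]$,

$$x_n=Au_n,\qquad u_n=\xi_n+\epsilon\ell_ns_ne_2,\qquad \xi_n=(s_n;z_n),\qquad z_n\sim\mathcal{CN}(0,I_{d-1}).$$

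For an estimate $\hat w$, let $q=A^H\hat w$. Then

$$\mathrm{ISR}=\frac{\hat w^HC_y\hat w}{\langle|\hat w^Ha_n|^2\rangle}=\frac{\|q\|^2-|q_1|^2}{|q_1|^2+\epsilon^2|q_2|^2}.\tag{2}$$

Our algorithms commute with invertible transformations of the data, so we analyze them with $A=I$. Put $J=[e_1\ e_2]$, and let $u^\perp$ denote $u$ with its first two entries set to zero. Note that

$$\mathrm E\,u_nu_n^H=I+\epsilon\ell_n(e_1e_2^H+e_2e_1^H)+\epsilon^2\ell_n^2e_2e_2^H.\tag{3}$$

For $|S|\asymp N$, the matrices $C_k=\langle\ell^kuu^H\rangle_S$, $k=0,1,2$, satisfy

$$\|C_k-\mathrm EC_k\|=O_P(\delta).\tag{4}$$

For the block of the last $d-2$ coordinates, this follows from Bernstein's inequality and a net of the sphere. The other blocks have expected squared Frobenius error $O(d/N)$.

The algorithms split the samples at random, and we condition on the split. A uniformly random set $S$ has $\langle\ell^k\rangle_S=\langle\ell^k\rangle+O_P(|S|^{-1/2})$. If $|S|/N\to\pi_0>0$, its samples therefore obey the same model, after re-standardization, with $\pi_0\tau$ in place of $\tau$. Passing to their canonical coordinates changes only $q_1$, by $\epsilon\langle\ell\rangle_Sq_2$.

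## 3. Achievable ISR

### 3.1 Spectrum of the time-weighted covariance

Let $\Lambda=\mathrm{diag}(\ell_n)$. Split $[u_1\cdots u_N]$ into its first two rows $U$ and the remaining rows $Z$. Define

$$M=\delta^{-1}\langle\ell uu^H\rangle=\begin{pmatrix}M_{11}&B^H\\B&W\end{pmatrix},\qquad B=\frac{Z\Lambda U^H}{\sqrt{Nd}},\qquad W=\frac{Z\Lambda Z^H}{\sqrt{Nd}}.$$

Let $\mu$ be the semicircle law on $[-2,2]$. We first need a signed-weight version of the limit in [16], together with control of the edge.

**Lemma 1.** *The empirical spectral distribution of $W$ tends to $\mu$, and $\|W\|\le2+o_P(1)$.*

*Proof.* Let $\pi_k$ be the full cycle on $k$ points, and let $\#$ count cycles. Wick's formula gives

$$\mathrm E\,\mathrm{tr}(Z\Lambda Z^H)^k=\sum_{\pi}(d-2)^{\#(\pi_k\pi^{-1})}\prod_{\text{cycles }o\text{ of }\pi}\mathrm{tr}\,\Lambda^{|o|}.\tag{5}$$

Since $\mathrm{tr}\,\Lambda=0$, only permutations without fixed points contribute, so $\#\pi\le k/2$. Also $\#(\pi_k\pi^{-1})+\#\pi\le k+1$, with equality exactly for non-crossing $\pi$. After division by $d(Nd)^{k/2}$, each non-crossing pairing contributes $1+o(1)$ and every other term vanishes. The limits are the moments of $\mu$. For smooth Lipschitz $f$, the Gaussian Poincaré inequality gives $\mathrm{Var}(d^{-1}\mathrm{tr}f(W))=O(d^{-2})$. This proves the first claim.

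Let $N_0=\lceil N/L^2\rceil$, so that $|\mathrm{tr}\,\Lambda^j|\le L^jN_0$ for $j\ge2$. Let $Z_0$ be a $(d-2)\times N_0$ standard complex Gaussian matrix. Centering removes self-contractions from Wick's formula. Thus $\mathrm E\,\mathrm{tr}(Z_0Z_0^H-N_0I)^k$ is the sum (5) over fixed-point-free $\pi$, with every trace replaced by $N_0$. For even $k$, it follows that

$$\mathrm E\|Z\Lambda Z^H\|^k\le dL^k\,\mathrm E\|Z_0Z_0^H-N_0I\|^k .$$

We bound the right side by Silverstein's method [17]. The singular values of $Z_0$ are distributed as those of a bidiagonal matrix with diagonal $\alpha_i$ and subdiagonal $\beta_i$, where $\alpha_i^2\sim\mathrm{Gamma}(N_0-i+1)$ and $\beta_i^2\sim\mathrm{Gamma}(d-2-i)$ [18]. By Gershgorin's theorem, the norm on the right is at most

$$\max_i|\alpha_i^2-N_0|+\max_i\beta_i^2+2\max_i\alpha_i\max_i\beta_i .$$

A centered $\mathrm{Gamma}(j)$ variable has $L^k$ norm $O(\sqrt{jk}+k)$, and taking a maximum costs a factor $d^{1/k}$. For even $k\sim\log^2d$, the last display therefore has $L^k$ norm at most $(2+o(1))\sqrt{N_0d}$. Hence $(\mathrm E\|W\|^k)^{1/k}\le2+o(1)$, and Markov's inequality applies. ∎

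Now let $\tau<\infty$, so that $\epsilon\to0$. Put $g(\zeta)=\int(\zeta-x)^{-1}\mu(dx)$, and let $\nu_\pm$ be the probability measures with transforms $(\zeta\mp\sqrt\tau-g(\zeta))^{-1}$. Since $g+1/g=\zeta$, Stieltjes inversion gives

$$\frac{d\nu_\pm}{d\mu}(x)=\frac1{1+\tau\mp\sqrt\tau x}\le\frac1{1-x^2/4},\qquad |x|<2.\tag{6}$$

The only other mass is an atom of size $\rho$ at $\pm(\sqrt\tau+1/\sqrt\tau)$, present when $\tau>1$. Let $p_\pm=(1;\pm1)/\sqrt2$.

**Lemma 2.** *Let $\tau<\infty$. Then $\|M\|\le\sqrt\tau+3+o_P(1)$, and the empirical spectral distribution of $M$ tends to $\mu$. For an interval $I$ whose endpoints are not atoms, the spectral projector $P_I$ satisfies*

$$J^HP_IJ\to\nu_+(I)\,p_+p_+^H+\nu_-(I)\,p_-p_-^H.\tag{7}$$

*If $\tau>1$, unit eigenvectors $f_\pm$ for the largest and smallest eigenvalues satisfy $J^Hf_\pm\to\sqrt\rho\,p_\pm$, up to phases. All of this remains true after a Hermitian perturbation of norm $o_P(1)$.*

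*Proof.* By (3) and Chebyshev's inequality, $M_{11}\to\sqrt\tau(p_+p_+^H-p_-p_-^H)$. Given $U$, the rows of $B$ are i.i.d. circular Gaussian with covariance $(I_2+o_P(1))/d$. The first two claims follow from Lemma 1 and interlacing.

To separate $B$ from $W$, let $\Pi$ project onto the column space of $\Lambda U^H$. Put $\tilde Z=Z(I-\Pi)+Z'\Pi$, where $Z'$ is an independent copy of $Z$. Then $\tilde Z$ is standard Gaussian and independent of $(U,B)$. Both $(Z'-Z)\Pi$ and $Z\Lambda\Pi$ have norm $O_P(\sqrt d)$. Hence the matrix $\tilde W$ built from $\tilde Z$ satisfies $\|\tilde W-W\|=O_P(\delta)$.

For non-real $\zeta$, conditional means and variances now give $B^H(\zeta-\tilde W)^{-1}B\to g(\zeta)I_2$. The same limit holds with $W$. Substitution into

$$J^H(\zeta-M)^{-1}J=\big(\zeta-M_{11}-B^H(\zeta-W)^{-1}B\big)^{-1}$$

proves (7). These resolvent limits and norm bounds are unaffected by an $o_P(1)$ perturbation.

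Let $\tau>1$, choose $2<b<\sqrt\tau+1/\sqrt\tau$, and put $P=P_{(b,\infty)}$. Then $J^HPJ\to\rho p_+p_+^H$, so $P\ne0$. If $P$ had rank two or more, its range would contain a unit vector $f\perp Jp_+$. Since $\|PJp_-\|\to0$, this vector would satisfy $J^Hf\to0$. Then $f^HMf\le2+o_P(1)$, contradicting $f^HMf>b$. Thus $P=f_+f_+^H$ with probability tending to one. The lower edge is treated in the same way. ∎

### 3.2 A closed-form estimator

By Lemma 2, each extreme eigenvector contains equal parts of the SOI direction $e_1$ and the direction of motion $e_2$. The quadratic term in (3) tells these two directions apart. This suggests the following procedure.

**Algorithm 1.**

1. Set aside a random set $S'$ of $N'=\lceil N^{3/2}/d\rceil=o(N)$ samples. Let $S$ be its complement.
2. Find the generalized eigenvectors of $(\langle\ell xx^H\rangle_S,\langle xx^H\rangle_S)$ with the largest and smallest eigenvalues. Collect them in $V\in\mathbb C^{d\times2}$, normalized by $V^H\langle xx^H\rangle_SV=I_2$.
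3. Let $r_n$ be the residuals of $\ell_n^2$ regressed on $(1,\ell_n)$ over $S'$. Return $\hat w=Vc$, where $c$ is a unit eigenvector of $\Theta=V^H\langle rxx^H\rangle_{S'}V$ for the smaller eigenvalue.

Step 2 is unaffected by re-standardizing $\ell$ on $S$, and we analyze it in that standardization.

If $1<\tau<\infty$, then $C_0=I+o_P(1)$, so Lemma 2 applies to $\delta^{-1}C_0^{-1/2}C_1C_0^{-1/2}$. Hence $V^HV\to I_2$, and $J^HV$ is within $o_P(1)$ of $\sqrt\rho$ times a unitary matrix.

If $\tau=\infty$, then $\delta/\epsilon\to0$. By (3) and (4), $\epsilon^{-1}C_0^{-1/2}C_1C_0^{-1/2}$ is within $o_P(1)$ of a matrix supported on the upper $2\times2$ block. That block is bounded and has determinant $-1/(1+\epsilon^2)$, so its eigenvalues have opposite signs and stay away from zero. The columns of $V$ therefore lie within $o_P(1)$ of $\mathrm{span}(e_1,e_2)$. Since $V^HC_0V=I_2$, the singular values of $J^HV$ stay away from zero.

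In both cases, the vector $b=V^He_2$ has norm bounded away from zero. Because $V$ is independent of the samples in $S'$, equation (3) gives

$$\Theta=\epsilon^2\langle r^2\rangle_{S'}\,bb^H+\Delta,\qquad\|\Delta\|=O_P(N'^{-1/2})=o_P(\delta^2).$$

The smaller eigenvalue of $\Theta$ has modulus at most $\|\Delta\|$. Therefore $\epsilon^2\langle r^2\rangle_{S'}\|b\|\,|b^Hc|\le2\|\Delta\|$. As $q_2=b^Hc$, assumption (A2) yields $\epsilon^2|q_2|=o_P(\delta^2)$. Eventually $\epsilon\ge\delta$, so $q_2\to0$. Together with the properties of $V$, this gives

$$\|q\|\to1,\qquad|q_1|^2\to\rho,\qquad\epsilon^2|q_2|=o_P(\delta^2).\tag{8}$$

Substituting (8) into (2) proves the first result.

**Theorem 1.** *Assume (A1)–(A3) with $1<\tau\le\infty$. For every sequence of mixing parameters and source laws, Algorithm 1 satisfies*

$$\mathrm{ISR}\to\frac1{\tau-1}.$$

### 3.3 Reaching the CRIB

Let the SOI now have a fixed density $p\in W^{1,1}(\mathbb C)$. Its score is $\phi=-p^{-1}\partial p/\partial s^*$, and we assume $\bar\kappa=\mathrm E|\phi(s)|^2\in(1,\infty)$. Write $\partial$ for the Wirtinger derivative $\partial/\partial s$. For smooth Lipschitz $\psi$, integration by parts gives

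$$\mathrm E[\psi\phi^*]=\mathrm E[\partial\psi],\qquad\mathrm E[s\phi^*]=1,\qquad\mathrm E|\phi-s|^2=\bar\kappa-1.\tag{9}$$

We combine three known tools: the complex FastICA step [19], least-squares score fitting [20], and sample splitting [21]. The step is

$$\mathcal F_{S,\psi}(w)=\langle xx^H\rangle_S^{-1}\langle x\,\psi(w^Hx)^*\rangle_S-\langle\partial\psi(w^Hx)\rangle_S^*\,w .$$

Put $\chi_\omega(s)=\exp(i\,\mathrm{Re}(\omega^*s))$ and $R=\lceil\log(N/d)\rceil$. Fix an efficiently computable dense sequence $\omega_j\in\mathbb C$ with $|\omega_j|\le j$.

**Algorithm 2.** Split the samples at random into $K$ folds $S_1,\dots,S_K$, with sizes differing by at most one. For each $k$, with indices modulo $K$:

1. Apply Algorithm 1 to the samples outside $S_k\cup S_{k+1}\cup S_{k+2}$, obtaining $w^{(0)}$.
2. Among the vectors $\mathcal F_{S_{k+1},\chi_{\omega_j}}(w^{(0)})$, $j\le R$, select the one with the largest output power on $S_{k+1}$. Scale it to unit power and call it $w^{(1)}$.
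3. With $\hat s_n=w^{(1)H}x_n$, choose $\psi=\sum_{j\le R}c_j\chi_{\omega_j}$ to maximize the concave quadratic $\langle2\,\mathrm{Re}\,\partial\psi(\hat s)-|\psi(\hat s)|^2\rangle_{S_{k+2}}-\|c\|^2/R$.
4. Put $w_k=\mathcal F_{S_k,\psi}(w^{(1)})$.

Return $\hat w=K^{-1}\sum_kw_k/(w_1^H\langle xx^H\rangle w_k)$.

In the analysis, $\tilde O$ and $\tilde O_P$ hide fixed powers of $R$. In particular, $\tilde O(\delta^2)=o(\delta)$.

**Lemma 3.** *Let $S$, $q$ and $\psi$ be deterministic, with $|S|\asymp N$, $|\langle\ell\rangle_S|\le\delta$, $\|q\|\le2$ and $\epsilon^2|q_2|=\tilde O(\delta^2)$. Suppose $\psi$ and its first two derivatives are bounded by $\tilde O(1)$. Define*

$$\beta=\mathrm E\,\partial\psi(q^H\xi),\qquad c=\mathrm E[s\,\psi(q^H\xi)^*]-q_1\beta^*,\qquad q^+=\mathcal F_{S,\psi}(q).$$

*Then $q^+=ce_1+\tilde O_P(\delta)$ and $|q_2^+|=\tilde O_P(\delta^2+\delta|q_2|)$. If also $q=e_1+\tilde O(\delta)$, then with $\alpha=\mathrm E[\psi(s)s^*]$,*

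$$(q^+)^\perp=\langle u^\perp(\psi(s)-\alpha s)^*\rangle_S+\tilde O_P(\delta^2).\tag{10}$$

*Proof.* Put $h_n=\psi(q^Hu_n)-\beta q^Hu_n-c^*s_n$, $\zeta=\langle uh^*\rangle_S$ and $\hat\beta=\langle\partial\psi(q^Hu)\rangle_S$. Then, exactly,

$$q^+=ce_1+(\beta-\hat\beta)^*q+C_0^{-1}\zeta.\tag{11}$$

We have $q^Hu_n-q^H\xi_n=\epsilon\ell_nq_2^*s_n$, and $\epsilon|q_2|\le(2\epsilon^2|q_2|)^{1/2}=\tilde O(\delta)$. Hence $\hat\beta-\beta=\tilde O_P(\delta)$.

The definition of $c$ gives $\mathrm E[s_nh_n^*]=\tilde O(\epsilon|q_2|)$. For $j\ge2$, Gaussian integration by parts gives

$$\mathrm E[\xi_{n,j}h_n^*]=q_j\big(\mathrm E\,\partial\psi(q^Hu_n)-\beta\big)^*=q_j\,\tilde O(\delta).$$

Consequently,

$$\mathrm E\zeta_1=\tilde O(\delta),\qquad\mathrm E\zeta_2=\tilde O(\delta^2+\delta|q_2|),\qquad\|\mathrm E\zeta^\perp\|=\tilde O(\delta\|q^\perp\|).$$

Each coordinate of $\zeta$ has variance $\tilde O(1/N)$, so $\|\zeta\|=\tilde O_P(\delta)$. By (3) and (4), $C_0^{-1}$ is within $O_P(\delta)$ of a diagonal matrix whose second entry is at most one and whose other entries equal one. The first two claims follow from (11) and $N^{-1/2}=o(\delta^2)$.

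If $q=e_1+\tilde O(\delta)$, then $c^*=\alpha-\beta+\tilde O(\delta)$. Thus $h_n$ differs from $\psi(s_n)-\alpha s_n$ by $\tilde O(\delta)$ in $L^4$. This difference contributes $\tilde O_P(\delta^2)$ to $\zeta^\perp-\mathrm E\zeta^\perp$, which proves (10). ∎

Suppose $\tau(1-3/K)>1$. Each step uses fresh samples, so it can be analyzed conditionally on the previous steps. Step 1 yields (8), with a positive limit $\rho'$ in place of $\rho$.

*Step 2.* For $\psi=\chi_\omega$, integrating out $z$ and using (9) gives

$$c=e^{-(\|q\|^2-|q_1|^2)|\omega|^2/4}\;\mathrm E\big[(s-\phi(s))\,\chi_{q_1\omega}(s)^*\big].$$

The expectation is the Fourier transform of $(s-\phi)p$ at $q_1\omega$. This integrable function is nonzero because $\bar\kappa>1$, so its transform is bounded away from zero on some disc. For large $R$, one of the points $q_1\omega_j$, $j\le R$, lies in that disc. The largest $|c|$ therefore stays away from zero.

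The proof of Lemma 3 uses only (4) and second moments, so it covers all $j\le R$ at the cost of another factor $R$. We obtain

$$q^{(1)}=e^{i\theta}e_1+\tilde O_P(\delta),\qquad\epsilon^2|q_2^{(1)}|=\tilde O_P(\delta^2).$$

Multiplying $u_n$ and $q^{(1)}$ by $e^{-i\theta}$ rotates the source law and leaves $u^\perp(\phi(s)-s)^*$ unchanged. We may thus take $\theta=0$, provided the next step is uniform over rotations of $p$.

*Step 3.* Comparison with $c=0$ shows that the maximizer has $\|c\|\le R^{5/2}$. On that ball, (9) shows that the empirical average in the criterion equals $\bar\kappa-\mathrm E|\psi-\phi|^2$, uniformly up to $\tilde O_P(\delta)$.

Finite combinations of the $\chi_\omega$ are dense in $L^2(p)$, by uniqueness of the Fourier transform. Fix such a combination close to $\phi$. After any rotation, its frequencies can be approximated by points $\omega_j$, $j\le R$, uniformly in the angle and with bounded coefficients. Its penalty tends to zero. Hence the fitted function satisfies $\|\psi-\phi\|_{L^2(p)}\to0$.

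*Step 4.* By (9), the constants of Lemma 3 now satisfy $\alpha\to1$ and $c\to1-\bar\kappa$. By (10), $w_k$ is proportional to

$$e_1-(\bar\kappa-1)^{-1}\langle u^\perp(\phi(s)-s)^*\rangle_{S_k}+o_P(\delta).$$

The final normalization equalizes the proportionality factors up to $1+o_P(1)$. Thus $\hat w$ has the same expansion, with the average taken over all samples. Given the SOI, that average is circular Gaussian in $d-2$ coordinates, each of variance $(\bar\kappa-1+o_P(1))/N$. Substitution into (2) gives the second result.

**Theorem 2.** *Assume (A1)–(A3) with $1<\tau\le\infty$, and fix $K\ge4$ with $\tau(1-3/K)>1$. For every fixed source density $p\in W^{1,1}$ with $1<\bar\kappa<\infty$, Algorithm 2 runs in polynomial time and satisfies*

$$\mathrm{ISR}=(1+o_P(1))\,\frac{d-1}{N(\bar\kappa-1)}.$$

Two special cases show the range of this result. For a fixed $\epsilon>0$, the ratio $N/d$ may diverge arbitrarily slowly. For $N=d^{1+b}$ with $0<b<1$, a displacement $\epsilon=c\,d^{-b/2}$ suffices for any $c>1$.

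We use (1) as a benchmark. It was derived in [4] at coinciding end positions, and it is not a lower bound for every moving source. For example, it is infinite for a circular Gaussian SOI, to which Theorem 1 still applies.

## 4. Lower bounds on ISR

In this section $\tau<\infty$, and $A$ is a Haar-distributed unitary matrix. Estimators may know this, as well as $\epsilon$ and the source law. The data law depends only on the frame $F=AJ=[w\ b]$. By (2), a unit vector $\hat w$ satisfies

$$(1+\mathrm{ISR})^{-1}\le|\hat w^Hw|^2+\epsilon^2 .$$

Since $\epsilon\to0$, a bound $|\hat w^Hw|\le\sqrt\rho+o_P(1)$ implies

$$\mathrm{ISR}^{-1}\le(\tau-1)_++o_P(1).\tag{12}$$

### 4.1 Circular Gaussian SOI

The reduction in Section 4.2 needs a bound that survives subexponentially many guesses and a rounding of the frame. We obtain it from an approximate symmetry. Rotating the frame within narrow spectral bands of $M$ hardly changes the likelihood, so the part of $w$ inside the bulk of the spectrum cannot be located.

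**Lemma 4.** *Let $F_0=[w_0\ b_0]$ be a Haar frame. Let $F=\Phi(F_0)$, where $\Phi$ is a measurable map between orthonormal frames with $\sup\|\Phi(F_0)-F_0\|\to0$. Generate the data $X$ from $F$ with a $\mathcal{CN}(0,1)$ SOI. Any list of $e^{o(d)}$ unit vectors computed from $X$ and independent randomness satisfies*

$$\max_{\hat w\text{ in the list}}|\hat w^Hw|\le\sqrt\rho+o_P(1).$$

*Proof.* It suffices to prove this for $w_0$. The sample $x_n$ is the image of a standard Gaussian vector under $I+\epsilon\ell_nbw^H$. This matrix has determinant one and inverse $I-\epsilon\ell_nbw^H$. With $M_x=\delta^{-1}\langle\ell xx^H\rangle$, the likelihood relative to white Gaussian data is therefore given by

$$\log\mathcal L(F)=2d\sqrt{\tau_d}\,\mathrm{Re}(b^HM_xw)-d\tau_d\,w^H\langle\ell^2xx^H\rangle w.\tag{13}$$

Fix $\eta>0$ and put $\nu=(\nu_++\nu_-)/2$. Choose $t\in(0,2)$ with $\nu(\mathbb R\setminus[-t,t))<(\sqrt\rho+\eta)^2$, and put $\Gamma=(1-t^2/4)^{-1}$. Divide $[-t,t)$ into $m$ equal intervals, where the constant $m$ is chosen below. Let $P_1,\dots,P_m$ be the corresponding spectral projectors of $M_x$, with ranks $d_j$. Put $P_0=I-\sum_{j\ge1}P_j$.

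By Lemma 2, (4) and (6), the following two events have probability tending to one:

$$\mathcal E_1:\quad\|M_x\|\le\sqrt\tau+4,\qquad\|\langle\ell^2xx^H\rangle-I\|\le1/m;$$

$$\mathcal E_2:\quad\|P_0w_0\|\le\sqrt\rho+\eta,\qquad\|P_jw_0\|^2\le2\Gamma d_j/d\quad(1\le j\le m).$$

Fix $X\in\mathcal E_1$. Let $O$ act as the identity on the range of $P_0$, and as independent Haar unitaries on the ranges of the other $P_j$. The map $F_0\mapsto OF_0$ preserves both the prior and $\mathcal E_2$. Moreover, $\|O^HM_xO-M_x\|\le4/m$. For large $d$, equation (13) gives

$$\mathcal L(\Phi(OF_0))\le e^{Cd/m}\mathcal L(\Phi(F_0)),$$

where $C$ depends only on $\tau$. Change variables by $O$ in the posterior integral and average over $O$. For every set $\mathcal B$ of frames, this yields

$$\Pr(F_0\in\mathcal B\cap\mathcal E_2\mid X)\le e^{Cd/m}\sup_{F_0\in\mathcal E_2}\Pr\nolimits_O(OF_0\in\mathcal B).\tag{14}$$

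Take $\mathcal B=\{|\hat w^Hw_0|\ge\sqrt\rho+2\eta\}$ for a unit vector $\hat w$. On $\mathcal E_2$, the event $OF_0\in\mathcal B$ requires

$$\Big|\sum_{j\ge1}(P_j\hat w)^HOP_jw_0\Big|\ge\eta .$$

The summands are independent. A real coordinate of a uniform unit vector in $\mathbb C^{d_j}$ is sub-Gaussian with variance proxy $1/(2d_j)$. The real and imaginary parts of the sum thus have variance proxy at most

$$\sum_{j\ge1}\frac{\|P_j\hat w\|^2\|P_jw_0\|^2}{2d_j}\le\frac\Gamma d .$$

The supremum in (14) is therefore at most $4e^{-d\eta^2/(4\Gamma)}$. Since $\Gamma$ does not depend on $m$, we can choose $m\ge8C\Gamma/\eta^2$. Then (14) is at most $4e^{-d\eta^2/(8\Gamma)}$, and a union bound over the list finishes the proof. ∎

Taking $\Phi$ to be the identity and a list of length one gives the following.

**Theorem 3.** *Assume (A1)–(A3) with $\tau<\infty$, Haar unitary $A$, and a circular Gaussian SOI. Every estimator satisfies (12).*

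### 4.2 A non-Gaussian SOI

Consider the density

$$p_d(s)=\pi^{-1}e^{-|s|^2}f(d^5s),\qquad f(\zeta)=1+\tfrac12\sin(2\pi\,\mathrm{Re}\,\zeta)\sin(2\pi\,\mathrm{Im}\,\zeta).\tag{15}$$

Each sine is odd, so $p_d$ has total mass one, zero mean, and the same law of $|s|$ as $\mathcal{CN}(0,1)$. Hence (A1) holds. Its Fisher information is of order $d^{10}$.

*Exhaustive search.* Suppose $N/(d\log d)\to\infty$. Maximize $\langle f(d^5\hat w^Hx)-1\rangle$ over a $d^{-6}$-net of the unit sphere with $e^{O(d\log d)}$ points. By Hoeffding's inequality, the criterion is uniformly within $o_P(1)$ of its mean.

At the net point nearest to $w$, the mean tends to $1/16$. If $1-|\hat w^Hw|^2\ge d^{-8}$, then $\hat w^Hx_n$ given $s_n$ is Gaussian with variance at least $d^{-8}$. The mean is then at most $e^{-2\pi^2d^2}$. Hence the maximizer has $\mathrm{ISR}=O_P(d^{-8})$.

For polynomial-time algorithms we use the following standard assumption, with polynomial modulus. Regev [22] derives such hardness from the worst-case quantum hardness of lattice problems.

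**LWE assumption.** *Let $h\to\infty$, and let $Q$ be the least prime above $h^{10}$. Let $G\in\mathbb Z_Q^{h\times2h^2}$ and $\sigma\in\mathbb Z_Q^h$ be uniform. Let $\gamma$ have independent $\mathcal N(0,h)$ entries, rounded to integers. No polynomial-size circuits distinguish $(G,\,G^T\sigma+\gamma\bmod Q)$ from a uniform pair with non-negligible advantage.*

Algorithms read polynomially many bits of each observation. All sampling below can be done at a higher polynomial precision, which changes probabilities by $o(1)$.

Suppose a polynomial-time algorithm achieves $|\hat w^Hw|\ge\sqrt\rho+\eta$ under (15) with probability at least $\eta$, for some $\eta>0$ and infinitely many $d$. By rotating its input at random and rotating its output back, we may assume it does so for every frame. We will turn Gaussian data into data from (15) by rewriting their low-order digits, and use the algorithm to break LWE.

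*Rounding the frame.* Identify $\mathbb C^d$ with $\mathbb R^{2d}$, and draw a Haar frame $F_0$. In the vector $d\,w_0$, set the four real coordinates of smallest modulus to zero, and round the others toward zero. The result $k'$ satisfies $\|dw_0-k'\|^2\le4d$. Hence $d^2-\|k'\|^2$ is an integer in $[0,4d^{3/2}]$.

Write this integer as a sum of four squares, found by direct search, and place their roots in the four vacant coordinates. We obtain $k\in\mathbb Z[i]^d$ with $\|k\|=d$. Put $w=k/d$, so that $\|w-w_0\|\le4d^{-1/4}$. Orthonormalize $b_0$ against $w$ to obtain $b$. This defines a map $\Phi$ as in Lemma 4.

Let $k_1,k_2\in\mathbb Z^{2d}$ be the real forms of $k$ and $ik$. Then $k^Ht=k_1^Tt+ik_2^Tt$. The vectors $k_1,k_2$ are nonzero and orthogonal, so $f(k^Ht)$ integrates to one over $[0,1)^{2d}$.

*The test.* Its input is a sequence $\alpha_1,\dots,\alpha_{3N}\in\mathbb Z_Q^{2d}$, with $h=\lceil\sqrt d\rceil$.

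1. Draw $F=\Phi(F_0)$ and data $X^G=(x_n^G)$ with a Gaussian SOI.
2. Put $t_j=(\alpha_j+\upsilon_j)/Q$, with independent $\upsilon_j$ uniform on $[0,1)^{2d}$. Accept $t_j$ with probability $f(k^Ht_j)/2$. Let $t_{(1)},\dots,t_{(N)}$ be the first $N$ accepted vectors, padded with zeros if necessary.
3. Run the algorithm on $x_n=d^{-4}(\lfloor d^4x_n^G\rfloor+t_{(n)})$, where the floor acts on real coordinates. Report success if $|\hat w^Hw|\ge\sqrt\rho+\eta$.

*Uniform input.* Each $t_j$ is accepted with probability $1/2$, so padding occurs with probability $o(1)$. Accepted vectors are i.i.d. with density $f(k^Ht)$. Let $\varphi_n$ be the density of $x_n^G$ given $F$, and let $\bar\varphi_n$ be its average over grid cubes of side $d^{-4}$. Since $d^5w^Hx_n\equiv k^Ht_{(n)}$ modulo $\mathbb Z[i]$, the constructed sample has density $\bar\varphi_n(x)f(d^5w^Hx)$.

The separating vector is constant, so the true density under (15) is $\varphi_n(x)f(d^5w^Hx)$. Averaging one coordinate at a time gives

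$$\|\bar\varphi_n-\varphi_n\|_1\le d^{-4}\sum_{i=1}^{2d}\|\partial_i\varphi_n\|_1=O(d^{-3}).$$

The total variation distance over all samples is thus $O(N/d^3)+o(1)=o(1)$. The test succeeds with probability at least $\eta-o(1)$ for infinitely many $d$.

*LWE input.* Now let $\alpha_j=G^T\sigma_j+\gamma_j\bmod Q$, with one uniform $G\in\mathbb Z_Q^{h\times2d}$ and independent pairs $(\sigma_j,\gamma_j)$. For $i=1,2$,

$$k_i^Tt_j\equiv\frac{\sigma_j^TGk_i}{Q}+\frac{k_i^T(\gamma_j+\upsilon_j)}{Q}\pmod1 .$$

The last term has expected modulus $O(d\sqrt{dh}/Q)=O(d^{-3})$. Since $f$ is Lipschitz, we can drop this term from all $3N$ acceptance decisions and change the outcome with probability $O(N/d^3)=o(1)$.

After this change, the constructed data are a function of three things: $X^G$, randomness independent of $(F_0,X^G)$, and the pair $(Gk_1,Gk_2)\bmod Q$. The pair takes at most $Q^{2h}=e^{o(d)}$ values. Running the algorithm for each value produces a list to which Lemma 4 applies, and the actual output is on this list. The test therefore succeeds with probability $o(1)$.

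The test thus distinguishes the two inputs with constant advantage for infinitely many $d$. Replace the $\alpha_j$ one at a time, noting that all the other vectors can be simulated from $G$. Some single replacement is distinguished with advantage $\Omega(1/N)$, which contradicts the LWE assumption. We have proved the following.

**Theorem 4.** *Assume (A1)–(A3) with $\tau<\infty$, Haar unitary $A$, and the source density (15). Under the LWE assumption, every polynomial-time algorithm satisfies*

$$\mathrm{ISR}^{-1}\le(\tau-1)_++o_P(1).$$

*For $\tau>1$, Algorithm 1 attains this limit. If $N/(d\log d)\to\infty$, exhaustive search achieves $\mathrm{ISR}=O_P(d^{-8})$ for every finite $\tau$.*

### 4.3 Fixed source laws

The density (15) depends on $d$. For a fixed law we prove a weaker kind of statement, in the low-degree framework [23]. Let $\mathbb P$ be the data law with Haar $A$, and let $\mathbb Q$ be the law of white Gaussian data. Define

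$$\mathrm{Adv}_D=\sup_{\deg g\le D}\frac{\mathrm E_{\mathbb P}\,g}{(\mathrm E_{\mathbb Q}\,g^2)^{1/2}},$$

where $g$ ranges over nonzero real polynomials of the data. Assume $\tau<1$ and

$$s\overset{\rm law}{=}-s,\qquad\mathrm Es^2=0,\qquad\mathrm E|s|^k\le(Ck)^{Ck}\quad(k\ge1).\tag{16}$$

Every circular generalized Gaussian law satisfies (16).

View $\sqrt2J^Hu_n$ as a vector in $\mathbb R^4$. Let $T_{n,k}$ be the expectation of its $k$th Hermite tensor, divided by $\sqrt{k!}$. For independent Haar frames $F,F'$, put $\Omega=F^HF'$, with real form $\Omega_{\mathbb R}$. Parseval's identity in the Hermite basis gives

$$\mathrm{Adv}_D^2=\mathrm E\sum_{k_1+\dots+k_N\le D}\ \prod_n\big(T_{n,k_n},\,\Omega_{\mathbb R}^{\otimes k_n}T_{n,k_n}\big),$$

where $(\cdot,\cdot)$ is the tensor inner product.

Put $t=\|\Omega\|_F$. Factors of odd order vanish by symmetry. With $\Delta_n=J^H(\mathrm Eu_nu_n^H-I)J$, the factor of order two is $\mathrm{tr}(\Delta_n\Omega\Delta_n\Omega^H)$. Its modulus is at most $\|\Delta_n\|^2t^2$, and (3) gives $\sum_n\|\Delta_n\|^2=(\tau+o(1))d$.

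The Hermite tensor at $x$ equals $\mathrm E(x+iY)^{\otimes k}$ for a standard real Gaussian vector $Y$. By (16), a factor of order $4\le k\le D$ thus has modulus at most $(\Gamma t)^k$, where $\Gamma=C_1D^{C_1}$ for a constant $C_1\ge1$.

Fix $\tau<\tau'<\tau''<1$. Then $\mathrm{Adv}_D^2\le\mathrm E\,\Psi(t)$, where $\Psi$ is the degree-$D$ Taylor polynomial of

$$\exp\Big(\tau'dt^2+N\sum_{k=4}^D(\Gamma t)^k\Big).$$

Let $t_0^2=D/(2\tau''d)$. If $D\le(d^2/N)^c$ with $c$ small enough, then $\Gamma t_0\to0$ and $N\Gamma^4t_0^2=o(d)$. Hence $\Psi(t)\le e^{\tau''dt^2}$ for $t\le t_0$. For $t>t_0$, the nonnegative coefficients of $\Psi$ give

$$\Psi(t)\le(t/t_0)^De^{\tau''dt_0^2}\le e^{\tau''dt^2}.$$

Finally, $\Omega$ is a $2\times2$ corner of a Haar unitary. Its density on contractions is proportional to $\det(I-\Omega\Omega^H)^{d-4}$ [24], and is therefore at most $C_2d^4e^{-(d-4)t^2}$. Integration over $\mathbb R^8$ gives $\mathrm Ee^{\tau''dt^2}=O(1)$.

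**Theorem 5.** *Assume (A1)–(A3) with $\tau<1$, Haar unitary $A$, and a fixed source law satisfying (16). There is $c>0$ such that $\mathrm{Adv}_D=O(1)$ for $D\le(d^2/N)^c$.*

This is evidence of hardness and does not cover all algorithms. For example, lattice methods outperform low-degree predictions for some discrete sources [25].

## 5. Numerical evaluation

The table evaluates the asymptotic formulas and does not report simulations. We take $d=1000$ and $N=50\,000$, so the threshold is $\epsilon^2=0.02$. The last column uses the circular generalized Gaussian law with shape $1/2$, for which $\bar\kappa=3/2$.

| $\epsilon^2$ | $\tau$ | ISR of Algorithm 1 | ISR of Algorithm 2 |
|---|---|---|---|
| 0.01 | 0.5 | no guarantee | no guarantee |
| 0.03 | 1.5 | $+3.0$ dB | $-14.0$ dB |
| 0.06 | 3 | $-3.0$ dB | $-14.0$ dB |
| 0.10 | 5 | $-6.0$ dB | $-14.0$ dB |

Just above the threshold, the closed-form estimate still passes more interference than signal. Asymptotically, it is nevertheless an adequate starting point for reaching the CRIB.

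## 6. Conclusion

For i.i.d. signals, Gaussian background, non-degenerate blending and $d\ll N\ll d^2$, the CvxCSV model has a threshold at $N\epsilon^2=d$. Above it, a blind polynomial-time algorithm reaches the CRIB for every fixed non-Gaussian density of finite Fisher information. At or below it, no estimator extracts a Gaussian SOI. Under LWE, no polynomial-time algorithm extracts the SOI (15) there either, even when exhaustive search succeeds.

The limits were proved in probability, and convergence of the mean ISR was not studied. Nonstationary sources, non-Gaussian backgrounds and unknown blending weights remain to be treated.
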